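\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof}. }
\newcommand{\done}{\hfill$\Box$\par}

\title{\bf Exceptional Terminal Weights of the Indefinite Riccati Recursion
for Discrete-time Markov Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the Riccati recursion of a system with Markov jump and multiplicative noise normally confine the terminal weight to a region where the cost is convex. This article asks which terminal weights actually fail when the recursion is run without sign constraints. If the Riccati linear matrix inequality is feasible, we prove that the system is mean square stabilizable if and only if the recursion converges to the maximal solution from Lebesgue almost every terminal weight. No observability or kernel condition is needed, and the maximal solution need not be stabilizing.

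If the recursion has a stabilizing fixed point with invertible, possibly indefinite, control Hessians, the exceptional terminal weights form a closed set of Hausdorff codimension at least $\log(1/r)/\log(\gamma/r)$. Here $r$ is the mean square decay factor of the closed loop and $\gamma$ is the branching rate of the jumps and the noise. No other continuous function of $\gamma>1$ and $0<r<1$ improves this bound. For every irreducible chain that is not a cycle, generic scalar noise-free systems with positive weights attain it to leading order as their state coefficients tend to zero. The exceptional set is then a fractal whose dimension measures the topological entropy of the chain.
\end{abstract}

\section{Introduction}

Markov jump linear systems describe plants whose coefficients switch at random among finitely many modes. Their infinite horizon linear quadratic (LQ) problem is usually solved by fixing a terminal weight, running a coupled Riccati recursion and letting the horizon grow, see \cite{CFM}, \cite{DMS}. One therefore needs to know which terminal weights lead to the right limit.

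For indefinite costs, \cite{ACMZ} related the asymptotic behavior of the stochastic Riccati equation to a linear matrix inequality (LMI). Comparison and convergence theorems in discrete time are given in \cite{FH}, and \cite{CP} treats maximal and stabilizing solutions in the presence of jumps. Li, Han and Zhang \cite{LHZ} take the terminal weight in a set $\mathcal S$ defined by an LMI and a kernel restriction. They obtain convergence to the maximal solution under stabilizability and exact observability. Recent convergence results in continuous time assume positive definite terminal weights \cite{LMZ} or a convexity condition on the cost \cite{HLWX}. In these works the control Hessian keeps a fixed sign along the whole orbit.

The recursion is also meaningful when this sign is lost. It then solves the forward-backward equations of the maximum principle, and its indefinite fixed points occur in zero-sum games \cite{AD}. Without jumps and noise, the Riccati equation is a linear action on a Grassmann manifold, and its global phase portrait has been analyzed in detail, see \cite{Sh}, \cite{Zh}. This linearization is not available with jumps or noise, and the degree of the iterates can grow exponentially. To our knowledge, the size of the set of terminal weights that fail has not been studied in this case. Fractals are known to arise as attractors of randomly composed Riccati maps \cite{Ce}, but our question concerns the basin of a single deterministic map.

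The contribution of this article is as follows. First, when the LMI is feasible, stabilizability is equivalent to convergence to the maximal solution from almost every terminal weight (Theorem 1). Secondly, when there is a stabilizing fixed point with invertible control Hessians, we identify the exceptional set and bound its dimension by the branching rate and the closed-loop decay factor (Theorem 2). Thirdly, lower bounds for scalar noise-free systems show that the exceptional set can be fractal for every irreducible chain other than a cycle (Theorem 3), and that the upper bound is optimal (Theorem 4).

Several ideas are borrowed. Siegel's half-space was used for the classical Riccati map in \cite{Bo}, and recursions on products of half-planes are standard for Green functions on trees \cite{KLW}. The invariance of the Cauchy family is classical \cite{PW}. The principle that fast convergence inside a disc forces convergence almost everywhere on its boundary is due to Aaronson \cite{Aa} and Doering and Ma\~n\'e \cite{DM}. Its version for sequences, together with a converse, is in \cite[Theorems B and E]{BEFRS}, and Theorem 1 follows that scheme. The additional steps here are a telescoping estimate that derives the required speed from stabilizability, and the degree and order arguments that lead from measure to dimension.

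Section 2 states the problem and collects the lemmas. Section 3 contains the four theorems, Section 4 gives an example, and Section 5 concludes.

The following notation is used.\\
$Y'$, $Y^*$, $Y^\dagger$: transpose, conjugate transpose and Moore--Penrose inverse; $\iota=\sqrt{-1}$;\\
$\Sy$: the $L$-tuples of real symmetric $n\times n$ matrices, a space of dimension $d=Ln(n+1)/2$;\\
$X\ge Y$, $X>Y$: the semidefinite and definite orders, taken mode by mode, as are products;\\
$\Sy_{\mathbb C}=\Sy+\iota\Sy$ and $\Hh=\{Z\in\Sy_{\mathbb C}:\im Z>0\}$;\\
$\|X\|=\max_i\|X_i\|$ (spectral norms), $\Tr X=\sum_i\operatorname{tr}X_i$, and $I$: an identity matrix or tuple;\\
$\dim$: Hausdorff dimension; $\mu(dt)=dt/(\pi(1+t^2))$: the standard Cauchy law;\\
$c$: a positive constant that may change from line to line.

\section{Preliminaries}

As in \cite{LHZ}, consider the system
\begin{equation}\label{sys}
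x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)+(C_{\theta(k)}+D_{\theta(k)}\omega(k))u(k),
\end{equation}
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $\theta$ is a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\rho_{ij}$. The scalar noises $\omega(k)$ are independent of each other and of $\theta$, with mean zero and variance $\sigma^2$. The control $u(k)$ is a square integrable function of $\theta(0),\dots,\theta(k)$ and $\omega(0),\dots,\omega(k-1)$. For arbitrary symmetric $Q_i,R_i$ and a terminal weight $G\in\Sy$, the cost is
\[
J_N=\mathrm E\Big\{\sum_{k=0}^N\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big]
+x(N+1)'G_{\theta(N+1)}x(N+1)\Big\}.
\]
For $P\in\Sy_{\mathbb C}$ put $\mathcal E_i(P)=\sum_j\rho_{ij}P_j$ and
\begin{align*}
\Theta_i(P)&=\diag(Q_i,R_i)+[A_i\ C_i]'\mathcal E_i(P)[A_i\ C_i]
+\sigma^2[B_i\ D_i]'\mathcal E_i(P)[B_i\ D_i]\\
&=\begin{bmatrix}W_i(P)&M_i(P)'\\ M_i(P)&\Upsilon_i(P)\end{bmatrix}.
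\end{align*}
The $m\times m$ blocks $\Upsilon_i$ are the control Hessians. The Riccati map and its gain are
\begin{equation}\label{ric}
\R(P)=W(P)-M(P)'\Upsilon(P)^\dagger M(P),\qquad F(P)=-\Upsilon(P)^\dagger M(P).
\end{equation}
The generalized difference Riccati equation of \cite{LHZ} is the iteration $G,\R(G),\R^2(G),\dots$, subject at every step to
\begin{equation}\label{con}
\Upsilon(P)\ge0,\qquad \Upsilon(P)\Upsilon(P)^\dagger M(P)=M(P).
\end{equation}
The generalized algebraic Riccati equation with Markov jump (GARE-MJ) is $\R(P)=P$ with \eqref{con}. We iterate \eqref{ric} without imposing \eqref{con}.

\head{Problem 1} Describe the terminal weights $G\in\Sy$ from which $\R^k(G)$ fails to converge to the maximal or the stabilizing solution.

\head{Definition 1} Let
\[
\mathcal S_0=\{\tilde P\in\Sy:\ \Theta_i(\tilde P)\ge\diag(\tilde P_i,0),\ i=1,\dots,L\}.
\]
A solution $P_{\max}$ of the GARE-MJ is \emph{maximal} if $P_{\max}\ge\tilde P$ for all $\tilde P\in\mathcal S_0$. The set $\mathcal S$ of \cite{LHZ} is the part of $\mathcal S_0$ on which $\operatorname{Ker}\Upsilon_i(\tilde P)\subseteq\operatorname{Ker}C_i\cap\operatorname{Ker}D_i$ for all $i$.

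\head{Definition 2} A tuple $P\in\Sy_{\mathbb C}$ is \emph{regular} if every $\Upsilon_i(P)$ is invertible. It has a \emph{regular orbit} if $\R^k(P)$ is regular for all $k\ge0$. We write $\Sigma$ for the set of real tuples without a regular orbit. A \emph{positive line} is a line $t\mapsto G+tH$ with $G,H\in\Sy$ and $H>0$.

\head{Remark 1} If $G\notin\Sigma$, completion of squares gives
\[
J_N=\mathrm E\big[x(0)'\R^{N+1}(G)_{\theta(0)}x(0)\big]
+\sum_{k=0}^N\mathrm E\big[v(k)'\Upsilon_{\theta(k)}(\R^{N-k}(G))v(k)\big],
\]
where $v(k)=u(k)-F(\R^{N-k}(G))_{\theta(k)}x(k)$. Thus $v=0$ is the only stationary point of $J_N$. It need not be a minimizer when \eqref{con} fails. If instead $\R^N(G)$ is the first irregular iterate, the same computation for $k\ge1$ shows that stationary points are not unique for $x(0)=0$ and a suitable $\theta(0)$. So $\Sigma$ consists exactly of the terminal weights for which the stationarity equations lose unique solvability for some horizon and initial condition.

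\medskip
A \emph{gain} $F$ is an $L$-tuple of complex $m\times n$ matrices. Define
\[
\Lo_F(X)_i=(A_i+C_iF_i)^*\mathcal E_i(X)(A_i+C_iF_i)
+\sigma^2(B_i+D_iF_i)^*\mathcal E_i(X)(B_i+D_iF_i).
\]
This operator preserves the order of Hermitian tuples. System \eqref{sys} is \emph{mean square stabilizable} if, for some real gain, $u(k)=F_{\theta(k)}x(k)$ gives $\mathrm E|x(k)|^2\to0$ from every initial state and mode.

\head{Lemma 1 (\cite{CFM}, \cite{DMS})} A real gain $F$ stabilizes \eqref{sys} if and only if $\Lo_F$ has spectral radius less than one, and if and only if $X-\Lo_F(X)>0$ for some $X\ge0$.

\head{Lemma 2}
\begin{itemize}
\item[(i)] If $P\in\Sy_{\mathbb C}$ is regular, then $\im\R(P)=\Lo_{F(P)}(\im P)$. If $P$ is also real, the derivative of $\R$ at $P$ is $\Lo_{F(P)}$.
\item[(ii)] Let $\tilde P\in\mathcal S_0$ and $P\in\Sy$ with $P\ge\tilde P$. Then \eqref{con} holds, and for every gain $F$
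\begin{equation}\label{min}
\tilde P\le\R(P)\le Q+F^*RF+\Lo_F(P),
\end{equation}
with equality on the right for $F=F(P)$. Hence $\R$ is an order preserving concave self-map of $\{P\ge\tilde P\}$.
\end{itemize}

\pf (i) For $V=\left[\begin{smallmatrix}I\\F(P)\end{smallmatrix}\right]$ we have $\Theta(P)V=\left[\begin{smallmatrix}\R(P)\\0\end{smallmatrix}\right]$, so $\R(P)=V^*\Theta(P)V$. Subtracting the conjugate transpose gives the first claim, because $\Theta(P)$ and $\R(P)$ are symmetric. The second follows by differentiating \eqref{ric}.

(ii) The extended Schur lemma \cite{Al}, applied to $\Theta_i(P)-\diag(\tilde P_i,0)\ge0$, gives \eqref{con} and $\R(P)\ge\tilde P$. The right side of \eqref{min} equals $\R(P)+(F-F(P))^*\Upsilon(P)(F-F(P))$. Thus $\R$ is a pointwise minimum of order preserving affine maps. \done

\medskip
The next lemma continues the iterates into $\Hh$, even when the pseudo-inverse is really needed.

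\head{Lemma 3} Suppose that (a) some $\tilde P\in\mathcal S_0$ is given, or that (b) some real tuple has a regular orbit. Then for each $k\ge0$ there are a set $\mathcal D_k\subseteq\Sy_{\mathbb C}$, whose complement is the zero set of a polynomial, and a rational map $\Psi_k$ with real coefficients, holomorphic on $\mathcal D_k$, such that:
\begin{itemize}
\item[(i)] $\Hh\subseteq\mathcal D_k$, and $\Psi_k=\R^k$ on $\mathcal D_k\cap\Sy$;
\item[(ii)] for $Z\in\Hh$ there are gains $F^{(0)},F^{(1)},\dots$ with
$\im\Psi_k(Z)=\Lo_{F^{(k-1)}}\cdots\Lo_{F^{(0)}}(\im Z)\ge0$;
\item[(iii)] in case (a), $\mathcal D_k$ contains $\mathcal U=\{G\in\Sy:G>\tilde P\}$; in case (b), $\mathcal D_k$ is the set of $Z$ for which $Z,\dots,\R^{k-1}(Z)$ are regular, and $\Psi_k=\R^k$ there.
\end{itemize}

\pf In case (b) put $\Pi_{k,i}=0$. In case (a), Lemma 2(ii) shows that $G\mapsto v'\Upsilon_i(\R^k(G))v$ is nonnegative and concave on the open convex set $\mathcal U$, for each $v\in\mathbb R^m$. It therefore vanishes everywhere on $\mathcal U$ or nowhere. So the kernel of $\Upsilon_i(\R^k(G))$ is the same for all $G\in\mathcal U$. Let $\Pi_{k,i}$ be the orthogonal projector onto it.

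Start with $\mathcal D_0=\Sy_{\mathbb C}$ and $\Psi_0(Z)=Z$. Let $\mathcal D_{k+1}$ be the part of $\mathcal D_k$ on which all the matrices
\[
Y_i(Z)=\Upsilon_i(\Psi_k(Z))+\Pi_{k,i}
\]
are invertible. Obtain $\Psi_{k+1}$ from $\Psi_k$ by one Riccati step with control weights $R_i+\Pi_{k,i}$. Assume the assertions for $k$. Then (iii) holds for $k+1$ by construction. The rational identities
\[
\Upsilon_i(\Psi_k)\Pi_{k,i}=0,\qquad \Pi_{k,i}M_i(\Psi_k)=0
\]
are trivial in case (b). In case (a) they hold on $\mathcal U$ by \eqref{con}, and hence on $\mathcal D_k$. At real points of $\mathcal D_{k+1}$ they give $Y_i^{-1}=\Upsilon_i^\dagger+\Pi_{k,i}$ and $\Psi_{k+1}=\R^{k+1}$.

On $\Hh$ we have $\im Y_i\ge0$, so $\det(Y_i+\iota\delta I)$ has no zero for $\delta>0$. By Hurwitz's theorem, $\det Y_i$ has no zero on $\Hh$ or vanishes identically. The latter is impossible, since $\mathcal D_{k+1}$ is nonempty by (iii). This proves (i). Lemma 2(i), applied with the modified weights, proves (ii). \done

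\medskip
Call a linear functional $\ell$ on $\Sy$ \emph{positive} if $\ell(X)\ge0$ for $X\ge0$, and extend it complex linearly. Let $\mathcal T$ be the finite set of positive functionals $X\mapsto v'X_iv$, where $v$ is a coordinate vector or a sum of two distinct coordinate vectors. Then $\max_{\ell\in\mathcal T}|\ell(X)|$ is a norm on $\Sy_{\mathbb C}$.

\head{Lemma 4} In the setting of Lemma 3, let $G+tH$ be a positive line.
\begin{itemize}
\item[(i)] Let $\ell$ be positive and $a+\iota b=\ell(\Psi_k(G+\iota H))$. If $t$ has law $\mu$, then $\ell(\R^k(G+tH))$ has the same law as $a+bt$.
\item[(ii)] Fix $Z_0\in\Hh$. For all $k\ge0$, $P\in\Sy$ and $\varepsilon>0$,
\begin{equation}\label{weak}
\mu\{t:\|\R^k(G+tH)-P\|\ge\varepsilon\}\le\frac c\varepsilon\,\|\Psi_k(Z_0)-P\|.
\end{equation}
The constant is independent of $k,P,\varepsilon$, and is uniform for $G$ in a bounded set.
\end{itemize}

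\pf (i) The function $f(w)=\ell(\Psi_k(G+wH))$ is real rational, and $\im f\ge0$ on the upper half-plane. Since $G+\iota H\in\mathcal D_k$, it equals $\ell(\R^k(G+tH))$ at all but finitely many real $t$. For $\xi\ge0$, Poisson's formula for the bounded holomorphic function $e^{\iota\xi f}$ gives $\int e^{\iota\xi f}d\mu=e^{\iota\xi a-\xi b}$. This is the characteristic function of $a+bt$.

(ii) For $\ell\in\mathcal T$ let $g=\ell(\Psi_k-P)$, so that $\im g\ge0$ on $\Hh$. A holomorphic function $h$ on the unit disc with $\im h\ge0$ satisfies $|h(1/2)-h(0)|\le2\im h(0)$ by the Schwarz lemma, and hence $|h(1/2)|\le3|h(0)|$. The segment from $Z_0$ to $G+\iota H$ stays in a fixed compact subset of $\Hh$. Applying the last inequality to a bounded number of discs along it gives $|g(G+\iota H)|\le c|g(Z_0)|$.

Now $|a+bt|\le|a+\iota b|\sqrt{1+t^2}$ and $\mu\{\sqrt{1+t^2}\ge y\}\le1/y$. Hence (i) gives $\mu\{|g(G+tH)|\ge\varepsilon\}\le c|g(Z_0)|/\varepsilon$. Summing over $\mathcal T$ and using the equivalence of norms proves \eqref{weak}. \done

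\medskip
For lower bounds on dimension we use two standard facts.

\head{Lemma 5}
\begin{itemize}
\item[(i)] Let $\Gamma$ be an irreducible $0$--$1$ matrix with spectral radius $\gamma$. Fix $i_0$ and $\Lambda>1$, and let $\Omega$ be the set of sequences $(i_0,i_1,\dots)$ with $\Gamma_{i_{k+1}i_k}=1$ for all $k$. Suppose $K\subseteq\mathbb R$ is mapped onto $\Omega$, and two points whose images first differ at index $k$ are always at distance at least $c\Lambda^{-k}$. Then $\dim K\ge\log\gamma/\log\Lambda$.
\item[(ii)] If a subset of $\mathbb R^d$ meets each line of a parallel family of positive measure in a set of dimension at least $\alpha>0$, its dimension is at least $d-1+\alpha$.
\end{itemize}

\pf (i) Give $\Omega$ the metric $\Lambda^{-k}$, where $k$ is the first index of disagreement. The map $K\to\Omega$ is then Lipschitz. Choose $v>0$ with $v'\Gamma=\gamma v'$, and give the cylinder $(i_0,\dots,i_k)$ the mass $v_{i_k}\gamma^{-k}$. These masses define a measure under which sets of diameter $\Lambda^{-k}$ have mass $O(\gamma^{-k})$. The mass distribution principle \cite{Fa} gives the claim. Part (ii) follows from \cite[Theorem 7.7]{Ma}. \done

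\section{Main Result}

We first answer Problem 1 in the sense of Lebesgue measure.

\head{Theorem 1} If $\mathcal S_0\ne\emptyset$, the following statements are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is mean square stabilizable.
\item[(ii)] The GARE-MJ has a maximal solution, and on every positive line $\R^k(G+tH)\to P_{\max}$ for almost every $t$. In particular, $\R^k(G)\to P_{\max}$ for almost every $G\in\Sy$.
\item[(iii)] $\R^k(G)$ converges to one and the same limit for all $G$ in a set of positive Lebesgue measure.
\end{itemize}

\pf (i)$\Rightarrow$(ii). We begin with the usual decreasing orbit. Let $F$ be a real stabilizing gain, and let $G_0$ solve
\[
G_0=Q+F'RF+I+\Lo_F(G_0).
\]
For any $\tilde P\in\mathcal S_0$, \eqref{min} gives $(G_0-\tilde P)-\Lo_F(G_0-\tilde P)\ge I$. Applying $\sum_{j\ge0}\Lo_F^j$ yields $G_0\ge\tilde P+I$. Using \eqref{min} again, we get $\R(G_0)\le G_0-I$. Therefore $P^{(k)}=\R^k(G_0)$ decreases to a limit $P^{(\infty)}$ that dominates every element of $\mathcal S_0$.

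Passing to the limit in $\Theta_i(P^{(k)})\ge\diag(P^{(k+1)}_i,0)$ shows that $P^{(\infty)}\in\mathcal S_0$. By Lemma 2(ii) it satisfies \eqref{con}, and $P^{(\infty)}\le\R(P^{(\infty)})\le P^{(k+1)}$ for all $k$. Hence $P^{(\infty)}=P_{\max}$.

The errors $P^{(k)}-P_{\max}$ need not be summable. We therefore compare a complex orbit with $P^{(k)}$ instead of $P_{\max}$. Use case (a) of Lemma 3. We claim that
\begin{equation}\label{tel}
\|\Psi_k(G_0+\iota I)-P^{(k)}\|\le c\,\Tr(P^{(k)}-P^{(k+1)}),
\end{equation}
with $c$ independent of $k$. Fix $\ell\in\mathcal T$ and let $f(w)=\ell(\Psi_k(G_0+wI))$. For $t>-1$ we have $G_0+tI\in\mathcal U$ and $G_0+tI\ge P^{(1)}$. Thus $f$ has no pole in $(-1,\infty)$, and $f(t)\ge\ell(P^{(k+1)})$ there. Being real rational with $\im f\ge0$ on the upper half-plane, $f$ has the form
\[
f(w)=a+bw+\sum_j\frac{c_j}{t_j-w},\qquad b\ge0,\quad c_j>0,\quad t_j\le-1.
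\]
For $-1<t<0$ we have $0<t_j(t_j-t)\le t_j^2$, so
\begin{align*}
|f(\iota)-f(0)|&\le b+\sum_j\frac{c_j}{t_j^2}
\le b+\sum_j\frac{c_j}{t_j(t_j-t)}\\
&=\frac{f(0)-f(t)}{|t|}\le\frac{\ell(P^{(k)}-P^{(k+1)})}{|t|}.
\end{align*}
Letting $t\downarrow-1$ proves \eqref{tel}.

Apply \eqref{weak} with $Z_0=G_0+\iota I$ and $P=P^{(k)}$, and sum over $k\ge N$. The sum telescopes, and on every positive line
\begin{equation}\label{maxineq}
\mu\Big\{t:\sup_{k\ge N}\|\R^k(G+tH)-P^{(k)}\|>\varepsilon\Big\}
\le\frac c\varepsilon\,\Tr(P^{(N)}-P_{\max}).
\end{equation}
The right side tends to zero, which gives convergence for almost every $t$. Since $\R$ is a Borel map, Fubini's theorem gives the statement on $\Sy$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $P$ be the common limit. By Fubini's theorem there is a line $G+tI$ on which convergence to $P$ has $\mu$-measure $p>0$. Put $b_k=\Tr\im\Psi_k(G+\iota I)$. A Cauchy density of scale $b>0$ is at most $1/(\pi b)$, so Lemma 4(i) gives
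\[
b_k\,\mu\{t:|\Tr(\R^k(G+tI)-P)|<\varepsilon\}\le2\varepsilon/\pi .
\]
By Fatou's lemma the measure on the left has lower limit at least $p$. As $\varepsilon$ is arbitrary, $b_k\to0$. Lemma 3(ii) now provides an integer $\nu$ and complex gains with
\[
\Lo_{F^{(\nu-1)}}\cdots\Lo_{F^{(0)}}(I)\le I/2 .
\]
It remains to find a real constant gain. Let $X^{(j)}$ be the orbit of $0$ under the Riccati map with weights $Q=I$, $R=I$. It is nondecreasing. Applying \eqref{min} successively with $F^{(0)},\dots,F^{(\nu-1)}$ gives $\|X^{(j+\nu)}\|\le c+\|X^{(j)}\|/2$, so it is bounded. Its limit $X\ge0$ satisfies $X=I+F'F+\Lo_F(X)$ with a real gain $F$, which is stabilizing by Lemma 1. \done

\head{Remark 2} Theorem 2 of \cite{LHZ} assumes exact observability and takes the terminal weight in $\mathcal S$, which may be bounded or have measure zero. Theorem 1 reaches almost all of $\Sy$ and uses neither observability nor the kernel restriction. If $\Upsilon(P_{\max})>0$, it follows that almost every orbit violates \eqref{con} only finitely often, and that its gains converge to $F(P_{\max})$.

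\medskip
To describe the remaining null set we need two rates.

\head{Definition 3} A regular $P_s\in\Sy$ with $\R(P_s)=P_s$ is a \emph{stabilizing fixed point} if the spectral radius $r$ of $\Lo_{F(P_s)}$ is less than one. No sign is required of $\Upsilon(P_s)$. The \emph{exceptional set} is
\[
\N=\Sigma\cup\{G\in\Sy:\R^k(G)\not\to P_s\}.
\]

\head{Definition 4} Let $\kappa_i=1$ if the matrices $[A_i\ C_i]$ and $\sigma[B_i\ D_i]$ are linearly dependent, and $\kappa_i=2$ otherwise. Put $\Gamma_{ij}=\kappa_i$ if $\rho_{ij}>0$, and $\Gamma_{ij}=0$ otherwise. The \emph{branching rate} $\gamma\in[1,2L]$ is the spectral radius of $\Gamma$. Without noise, $\log\gamma$ is the topological entropy of the set of paths of the chain.

\head{Theorem 2} Suppose that there is a stabilizing fixed point, and let
\begin{equation}\label{s}
s(\gamma,r)=\frac{\log\gamma}{\log\gamma+\log(1/r)},\qquad s(\gamma,0)=0 .
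\end{equation}
\begin{itemize}
\item[(i)] Every positive line meets $\N$ in a set of dimension at most $s(\gamma,r)$.
\item[(ii)] For every bounded $\mathcal K\subset\Sy$ and every $\alpha>s(\gamma,r)$,
\[
\operatorname{vol}\{G\in\mathcal K:\operatorname{dist}(G,\N)\le\delta\}\le c\,\delta^{1-\alpha},\qquad0<\delta<1.
\]
In particular, $\dim\N\le d-1+s(\gamma,r)$.
\item[(iii)] $\N$ is the closure of $\Sigma$. For $G\notin\N$ we have $\limsup_k\|\R^k(G)-P_s\|^{1/k}\le r$.
\end{itemize}

\pf Fix $\bar r\in(r,1)$ and $\bar\gamma>\gamma$. Case (b) of Lemma 3 applies, since $P_s$ has a regular orbit. By Lemma 2(i), the derivative of $\R$ at $P_s$ has operator norm less than $\bar r$ for a suitable norm on $\Sy_{\mathbb C}$. Hence there is $\varepsilon>0$ such that every complex $Z$ with $\|Z-P_s\|\le\varepsilon$ has a regular orbit and
\begin{equation}\label{loc}
\|\R^k(Z)-P_s\|\le c\,\bar r^{\,k}.
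\end{equation}
It follows that $\N$ is closed and that the rate in (iii) holds.

Choose $\varepsilon'>0$ so that $\max_{\ell\in\mathcal T}|\ell(X)|<\varepsilon'$ implies $\|X\|\le\varepsilon$. For a positive line write $Y^{(j)}(t)=\R^j(G+tH)$. Let $E_k$ be the set of real $t$ for which some $Y^{(j)}(t)$ with $j<k$ is irregular, or
\[
|\ell(Y^{(k)}(t)-P_s)|\ge\varepsilon'\quad\text{for some }\ell\in\mathcal T.
\]
Each $E_k$ contains all $t$ with $G+tH\in\N$. Only finitely many $t$ satisfy the first alternative. Therefore \eqref{weak} with $Z_0=P_s+\iota\varepsilon I$, together with \eqref{loc}, gives
\begin{equation}\label{meas}
\mu(E_k)\le c\,\bar r^{\,k}.
\end{equation}

Next we count the boundary points of $E_k$. Regard $Y^{(j)}$ as a rational function, and let $\deg$ be the McMillan degree, with poles at infinity included. This degree is subadditive, is unchanged by inversion and by addition of constants, does not increase under multiplication by constant matrices, and bounds the number of poles \cite{Ka}. A Schur complement $X$ of a rational matrix $\Theta$ satisfies $\deg X\le\deg\Theta$. Indeed, for a suitable constant $a$, the matrix $(X+aI)^{-1}$ is a block of $(\Theta+\diag(aI,0))^{-1}$.

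Apart from a constant, $\Theta_i(P)$ is a sum of $\kappa_i$ terms of the form $V'\mathcal E_i(P)V$. Consequently both $\Upsilon_i(Y^{(j)})$ and $Y_i^{(j+1)}$ have degree at most $\sum_l\Gamma_{il}\deg Y_l^{(j)}$. Since $\deg Y_l^{(0)}=n$, these degrees are at most $c\bar\gamma^{\,j}$. A boundary point of $E_k$ is either a pole of some $\Upsilon_i(Y^{(j)})^{-1}$ with $j<k$, or a point where a nonconstant function $\ell(Y^{(k)}-P_s)$ equals $\pm\varepsilon'$. As $\bar\gamma>1$, there are at most $c\bar\gamma^{\,k}$ boundary points.

By this count and \eqref{meas}, the part of the closed $\delta$-neighborhood of $E_k$ in a fixed bounded interval has length at most $c(\bar r^{\,k}+\bar\gamma^{\,k}\delta)$. Take the least $k$ with $(\bar r/\bar\gamma)^k\le\delta$. Then $\bar\gamma^{\,k}\delta\le(\bar\gamma/\bar r)\bar r^{\,k}$, and the length is at most
\begin{equation}\label{len}
c\,\bar r^{\,k}\le c\,\delta^{1-s(\bar\gamma,\bar r)}.
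\end{equation}
This bound is uniform for $G$ in a bounded set. It shows that bounded parts of the intersection of $\N$ with the line have upper box dimension at most $s(\bar\gamma,\bar r)$. Letting $\bar\gamma\downarrow\gamma$ and $\bar r\downarrow r$ proves (i).

Upper bounds on slices do not by themselves bound the dimension of a set, so for (ii) we use the order. Take $H=I$. We claim that
\begin{equation}\label{ball}
[t_0-\delta,t_0+\delta]\cap E_k=\emptyset\quad\Longrightarrow\quad
\operatorname{dist}(G+t_0I,\N)>\delta .
\end{equation}
Let $\hat G\in\Sy$ satisfy $\|\hat G-G-t_0I\|\le\delta$, and put $Y^{(j)}_\pm=Y^{(j)}(t_0\pm\delta)$. We show by induction that
\[
Y^{(j)}_-\le\R^j(\hat G)\le Y^{(j)}_+,\qquad 0\le j\le k.
\]
This is true for $j=0$. Suppose it is true for some $j<k$. The matrix $\Upsilon_i(Y^{(j)}(t))$ is continuous and invertible on $[t_0-\delta,t_0+\delta]$, so it has the same inertia at the two ends. By monotonicity of eigenvalues, every symmetric matrix between these two values is invertible. Thus the whole order interval $\{P:Y^{(j)}_-\le P\le Y^{(j)}_+\}$ consists of regular tuples. This interval is convex and the derivative of $\R$ on it preserves order, so $\R$ preserves order on it. This completes the induction step, and also shows that $\R^j(\hat G)$ is regular. At $j=k$ we obtain $\|\R^k(\hat G)-P_s\|\le\varepsilon$. Hence $\hat G\notin\N$, which proves \eqref{ball}.

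By \eqref{ball}, each line of direction $I$ meets the closed $\delta$-neighborhood of $\N$ only inside the closed $\delta$-neighborhood of its own set $E_k$. Integrating \eqref{len} over these lines proves the volume estimate. The dimension bound follows, because Hausdorff dimension is at most upper box dimension on bounded sets.

Finally, $\overline\Sigma\subseteq\N$ because $\N$ is closed. If $G\notin\overline\Sigma$, then $G+tI$ has a regular orbit for all small $|t|$. By Lemma 2(i), every $\R^k(G+tI)$ is nondecreasing in $t$ on that interval. By (i), the interval contains points $t_-<0<t_+$ whose orbits converge to $P_s$. The orbit of $G$ lies between these two, so $G\notin\N$. \done

\head{Remark 3} Theorem 2 does not assume $\mathcal S_0\ne\emptyset$, so it also covers equations of game type that have a stabilizing fixed point. By Remark 1, part (iii) says that the exceptional weights are exactly the limits of weights for which some finite horizon problem loses its unique stationary control. Without jumps and noise we have $\gamma=1$ and $s(\gamma,r)=0$, so $\dim\N\le d-1$.

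\medskip
We now show that jumps do produce a larger dimension, even with positive running weights. In the next two theorems $n=m=1$ and $\sigma=0$, so $d=L$.

\head{Theorem 3} Let the chain be irreducible and not a cycle, so that $\gamma>1$. Fix $C_i=1$, $Q_i>0$, $R_i>0$ and $a_i\ne0$, and put $b_i=R_i+\sum_j\rho_{ij}Q_j$. Assume the generic condition
\begin{equation}\label{gen}
b_i\rho_{lj}\ne b_l\rho_{ij}\qquad\text{whenever }\rho_{ij}>0\text{ and }l\ne i.
\end{equation}
Let $A_i=\varepsilon a_i$. For small $\varepsilon>0$ there is a stabilizing fixed point, $r$ is of exact order $\varepsilon^2$, and
\[
\dim\N=L-1+\frac{\log\gamma}{\log(1/r)+O(1)}\qquad(\varepsilon\to0).
\]

\pf In the variable $X=P-Q$, one Riccati step reads
\begin{equation}\label{sc}
X_i^+=\varepsilon^2a_i^2R_i\Big(1-\frac{R_i}{\Upsilon_i}\Big),\qquad
\Upsilon_i=b_i+\sum_j\rho_{ij}X_j .
\end{equation}
Its Jacobian is nonnegative, with row sums $\varepsilon^2a_i^2R_i^2/\Upsilon_i^2$. The box $0\le X_i\le\varepsilon^2a_i^2R_i$ is mapped continuously into itself, so it contains a fixed point. At this point the row sums, and hence $r$, are of exact order $\varepsilon^2$. Theorem 2 gives the upper bound on $\dim\N$.

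For the lower bound we attach an exceptional orbit to each backward path of the chain. Call $(i,j)$ an edge if $\rho_{ij}>0$, and put $z^{ij}=-(b_i/\rho_{ij})e_j$, where $e_j$ is the $j$th coordinate vector. By \eqref{gen} these points are distinct, and $\Upsilon_i$ is the only Hessian that vanishes at $z^{ij}$. Choose $\eta>0$, independent of $\varepsilon$, so that the cubes
\[
V_{ij}=\{X:\|X-z^{ij}\|\le\eta\}
\]
are disjoint, do not contain $0$, and satisfy $\Upsilon_l\ne0$ on $V_{ij}$ for $l\ne i$. Let $\beta=\frac\eta2\min\{\rho_{ij}:\rho_{ij}>0\}$. An \emph{$(i,j)$-arc} is a smooth nondecreasing curve in $V_{ij}$, defined on a compact interval $J$, along which $\Upsilon_i$ takes every value in $[0,\beta]$.

We claim that there is $c_0$ with the following property for all small $\varepsilon$. Every $(i,j)$-arc has a compact subinterval $J^\circ\subseteq J$ on which it is regular and the Jacobian has norm at most $\Lambda=c_0\varepsilon^{-2}$. Moreover, for each edge $(h,i)$, the image curve $X^+$ is an $(h,i)$-arc on some subinterval of $J^\circ$.

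To see this, fix a compact interval $U\subset(-\infty,0)$ containing $[-b_h/\rho_{hi}-\eta,\,-b_h/\rho_{hi}+\eta]$ for every edge $(h,i)$. By \eqref{sc},
\[
\Upsilon_i=\frac{\varepsilon^2a_i^2R_i^2}{\varepsilon^2a_i^2R_i-X_i^+}.
\]
Thus $X_i^+\in U$ exactly when $\Upsilon_i$ lies in a certain interval whose ends are positive and of exact order $\varepsilon^2$. For small $\varepsilon$ this interval lies in $(0,\beta)$. Let $J^\circ$ be its preimage on the arc. On $J^\circ$ the other Hessians are bounded away from zero. This gives the bound on the Jacobian, and also $|X_l^+|=O(\varepsilon^2)\le\beta$ for $l\ne i$.

The curve $X^+$ is nondecreasing on $J^\circ$, and $X_i^+$ runs through $U$. On the subinterval where $|X_i^++b_h/\rho_{hi}|\le\eta$, the curve lies in $V_{hi}$, and
\[
\Upsilon_h(Q+X^+)=\rho_{hi}\Big(X_i^++\frac{b_h}{\rho_{hi}}\Big)+\sum_{l\ne i}\rho_{hl}X_l^+
\]
increases from at most $-\beta$ to at least $\beta$. The claim follows.

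Fix an edge $(i_0,j)$. If $\|X^0-z^{i_0j}\|\le\eta/4$, the segment $X^0+tI$, $|t|\le3\eta/4$, is an $(i_0,j)$-arc. By the claim, each sequence $(i_0,i_1,\dots)$ with $\rho_{i_{k+1}i_k}>0$ determines nested compact intervals $J_0\supseteq J_0^\circ\supseteq J_1\supseteq\cdots$, such that for $k\ge1$ the $k$th iterate is an $(i_k,i_{k-1})$-arc on $J_k$. Let $K$ be the union of the nonempty sets $\bigcap_kJ_k$ over all sequences. Orbits starting from $K$ remain in the cubes, while the fixed point is $O(\varepsilon^2)$. They are therefore exceptional.

The cubes are disjoint, so each point of $K$ determines its sequence. Suppose the sequences of $t$ and $t'$ first differ at index $k$. Both points lie in the same interval $J_{k-1}^\circ$, on which the $k$th iterate is $\Lambda^k$-Lipschitz, and their $k$th iterates lie in different cubes. Hence $|t-t'|\ge c\Lambda^{-k}$. Lemma 5(i) gives $\dim K\ge\log\gamma/\log\Lambda$. As $X^0$ ranges over a cube, Lemma 5(ii) gives $\dim\N\ge L-1+\log\gamma/\log\Lambda$. Finally, $\log\Lambda=\log(1/r)+O(1)$. \done

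\medskip
The optimality of \eqref{s} is not confined to small $r$.

\head{Theorem 4} Let $\gamma_0>1$ and $0<r_0<1$. There is a sequence of scalar noise-free systems, with $Q_i=0$, $R_i>0$ and stabilizing fixed point $0$, such that
\[
r=r_0,\qquad\gamma\to\gamma_0,\qquad\dim\N-(d-1)\to s(\gamma_0,r_0).
\]
Hence the bound $\dim\N\le d-1+s(\gamma,r)$ fails for any continuous replacement of $s$ that is smaller at some point of $(1,\infty)\times(0,1)$.

\pf For a large integer $T$ put $q=\lceil\gamma_0^T\rceil$, $\tau=r_0^T$ and $L=q+T-1$. From each of the modes $1,\dots,q$ the chain jumps to $q+1$. It then moves through $q+2,\dots,L$, and from $L$ it jumps to each of $1,\dots,q$ with probability $1/q$. Take $A_i=\sqrt{r_0}$ and $Q_i=0$ in all modes. Take $C_i=1$, $R_i=1/i$ for $i\le q$, and $C_i=0$, $R_i=1$ for $i>q$. Then $0$ is a stabilizing fixed point, $r=r_0$ and $\gamma=q^{1/T}\to\gamma_0$.

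The coordinate $P_{q+1}$ after $T$ steps depends only on its initial value. In the variable $y=1/P_{q+1}$, away from $-1,\dots,-q$, this dependence is
\[
g(y)=\frac q\tau\Big(\sum_{l=1}^q\frac1{y+l}\Big)^{-1}.
\]
On $I_j=[-j-2\tau,-j+2\tau]$, $1\le j\le q$, write $y=-j+\eta$. Then $g$ extends smoothly as
\[
g=\frac q\tau\,\frac{\eta}{1+\eta h_j},\qquad
\frac{dg}{d\eta}=\frac q\tau\,\frac{1-\eta^2\,dh_j/d\eta}{(1+\eta h_j)^2},\qquad
h_j=\sum_{l\ne j}\frac1{l-j+\eta}.
\]
Here $h_j=O(\log q)$ and $dh_j/d\eta=O(1)$ uniformly, and $\tau\log q\to0$. So the slope of $g$ on all the $I_j$ is $(1+o(1))q/\tau$. For large $T$, each $I_j$ is mapped increasingly, with slope at most $2q/\tau$, onto an interval containing $I_1\cup\dots\cup I_q$.

Let $K$ be the set of points of $I_1$ whose $g$-orbit stays in this union. Such orbits avoid $-1,\dots,-q$, because $g(-j)=0$. Every itinerary starting in $I_1$ occurs. Points whose itineraries first differ at index $k$ are at distance at least $\frac12(2q/\tau)^{-k}$. Lemma 5(i), with the $q\times q$ matrix of ones, gives
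\[
\dim K\ge\frac{\log q}{\log(2q/\tau)}\longrightarrow s(\gamma_0,r_0).
\]
If $1/G_{q+1}\in K$, then $|\R^{kT}(G)_{q+1}|\ge1/(q+1)$ for all $k$, whatever the other coordinates of $G$ are. Thus $G\in\N$, and Lemma 5(ii) gives $\dim\N\ge d-1+\dim K$. Theorem 2 supplies the matching upper bound. \done

\section{Numerical example}

Consider a scalar noise-free system with two modes, all $\rho_{ij}=1/2$, and
\[
A_1=A_2=\sqrt a,\quad C_1=C_2=1,\quad Q_1=Q_2=0,\quad R_1=1,\quad R_2=\tfrac13 .
\]
The Riccati step depends only on $p=(P_1+P_2)/2$. At regular points, in the variable $z=2+1/p$, it becomes
\begin{equation}\label{ex}
z^+=2+\frac1a\Big(z-\frac1z\Big).
\end{equation}
We take terminal weights $G=(t,t)$.

Let $a=1/2$. Then $P_s=0$, $r=1/2$, $\gamma=2$ and $s(\gamma,r)=1/2$. For $t=-2$ both Hessians are negative at the first step, so \eqref{con} fails at once. Nevertheless $p$ takes the values
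\[
-2,\quad0.6,\quad0.1473,\quad0.0576,\quad0.0259,\ \dots
\]
and tends to zero. In fact every orbit of \eqref{ex} outside $J=[-1-\sqrt3,\,-1+\sqrt3]$ tends to infinity. The two subintervals
\[
\Big[-1-\sqrt3,\ -\tfrac{1+\sqrt3}2\Big],\qquad\Big[\tfrac{\sqrt3-1}2,\ \sqrt3-1\Big]
\]
are each mapped onto $J$, with slopes in $(2,3.08)$ and $(5,17)$ respectively. The points that never leave them give a Cantor set of values $t\in[-0.789,-0.211]$ whose orbits are regular and do not converge to $P_s$. Since $3.08^{-0.37}+17^{-0.37}>1$, its dimension is at least $0.37$ by \cite[Proposition 9.7]{Fa}. By Theorem 2 it is at most $0.5$.

Let $a=1$. Then $P_{\max}=0$, and the spectral radius of $\Lo_{F(0)}$ is one. The maximal solution is not stabilizing, but the system is stabilizable and $0\in\mathcal S_0$. Theorem 1 still gives convergence for almost every $t$.

Finally keep $a=1$ and change $R_2$ to $-1$. The system remains stabilizable, and $0$ remains a regular fixed point with spectral radius one. Now $y=1/p$ obeys Boole's transformation $y^+=y-1/y$, which is conservative and ergodic for Lebesgue measure \cite{AW}. Hence the orbit of $p$ is dense in $\mathbb R$ for almost every $t$. So the assumption $\mathcal S_0\ne\emptyset$ cannot be dropped from Theorem 1, and $r<1$ cannot be weakened to $r\le1$ if $\N$ is to be a null set in Theorem 2.

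\section{Conclusions}

This article has studied the Riccati recursion of a Markov jump system with multiplicative noise from arbitrary symmetric terminal weights. When the LMI is feasible, almost everywhere convergence to the maximal solution is equivalent to mean square stabilizability. When there is a stabilizing fixed point, the exceptional set is the closure of the weights with an irregular orbit, and its dimension is at most $d-1+\log\gamma/\log(\gamma/r)$. Scalar noise-free systems show that this bound is optimal and that the dimension can be fractional. For a stabilizable system whose maximal solution is not stabilizing, we have proved only that the weights from which convergence fails form a null set. Whether that set always has dimension less than $d$ is left open.

\begin{thebibliography}{99}

\bibitem{CFM} O. L. V. Costa, M. D. Fragoso and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}, Springer, 2005.

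\bibitem{DMS} V. Dragan, T. Morozan and A.-M. Stoica, \emph{Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems}, Springer, 2010.

\bibitem{ACMZ} M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou, ``Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls,'' IEEE Trans. Autom. Control, vol. 46, pp. 428--440, 2001.

\bibitem{FH} G. Freiling and A. Hochhaus, ``Properties of the solutions of rational matrix difference equations,'' Comput. Math. Appl., vol. 45, pp. 1137--1154, 2003.

\bibitem{CP} O. L. V. Costa and W. L. de Paulo, ``Generalized coupled algebraic Riccati equations for discrete-time Markov jump with multiplicative noise systems,'' Eur. J. Control, vol. 14, pp. 391--408, 2008.

\bibitem{LHZ} H. Li, C. Han and H. Zhang, ``Optimal control and stabilization problem for discrete-time Markov jump systems with indefinite weight costs,'' arXiv:1803.07270, 2018.

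\bibitem{LMZ} Q. L\"u, B. Ma and E. Zuazua, ``Mean-square stability of continuous-time stochastic model predictive control,'' arXiv:2512.03516, 2025.

\bibitem{HLWX} Y. Hu, Z. Li, H. Wang and J. Xiong, ``Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals,'' arXiv:2610.41139, 2026.

\bibitem{AD} S. Aberkane and V. Dragan, ``On the existence of the stabilizing solution of generalized Riccati equations arising in zero sum stochastic difference games: The time-varying case,'' arXiv:2006.01486, 2020.

\bibitem{Sh} M. A. Shayman, ``Phase portrait of the matrix Riccati equation,'' SIAM J. Control Optim., vol. 24, pp. 1--65, 1986.

\bibitem{Zh} Y. Zhou, ``On the phase portrait of the fast filtering algorithms,'' ESAIM Control Optim. Calc. Var., vol. 4, pp. 609--630, 1999.

\bibitem{Ce} A. Censi, ``On the performance of Kalman filtering with intermittent observations: A geometric approach with fractals,'' in Proc. American Control Conference, 2009.

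\bibitem{Bo} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' SIAM J. Control Optim., vol. 31, pp. 942--959, 1993.

\bibitem{KLW} M. Keller, D. Lenz and S. Warzel, ``On the spectral theory of trees with finite cone type,'' arXiv:1001.3600, 2010.

\bibitem{PW} E. J. G. Pitman and E. J. Williams, ``Cauchy-distributed functions of Cauchy variates,'' Ann. Math. Statist., vol. 38, pp. 916--918, 1967.

\bibitem{Aa} J. Aaronson, ``Ergodic theory for inner functions of the upper half plane,'' Ann. Inst. H. Poincar\'e Sect. B, vol. 14, pp. 233--253, 1978.

\bibitem{DM} C. I. Doering and R. Ma\~n\'e, \emph{The Dynamics of Inner Functions}, Ensaios Matem\'aticos, vol. 3, 1991.

\bibitem{BEFRS} A. M. Benini, V. Evdoridou, N. Fagella, P. J. Rippon and G. M. Stallard, ``Boundary dynamics for holomorphic sequences, non-autonomous dynamical systems and wandering domains,'' arXiv:2203.06235, 2022.

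\bibitem{Al} A. Albert, ``Conditions for positive and nonnegative definiteness in terms of pseudoinverses,'' SIAM J. Appl. Math., vol. 17, pp. 434--440, 1969.

\bibitem{Fa} K. Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed., Wiley, 2003.

\bibitem{Ma} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Ka} R. E. Kalman, ``Irreducible realizations and the degree of a rational matrix,'' J. Soc. Indust. Appl. Math., vol. 13, pp. 520--544, 1965.

\bibitem{AW} R. L. Adler and B. Weiss, ``The ergodic infinite measure preserving transformation of Boole,'' Israel J. Math., vol. 16, pp. 263--278, 1973.

\end{thebibliography}

\end{document}
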